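# The Capacity of a Ranking Oracle: Optimal Linear Convergence from Top-k Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A judge who sees $m$ candidates and lists the best $k$ in order can give $N=m!/(m-k)!$ different answers. We ask how much of this information an optimizer can turn into accuracy. Define the *capacity* $C$ of this oracle so that $e^{-C/d}$ is the best asymptotic contraction factor per query on smooth strongly convex functions in $\mathbb R^d$. We prove that, for all $d$, $m$ and $k$,
$$C\asymp \log m+\min\{k,d\}\log k+d\log\Big(1+\frac kd\log\frac{em}{k}\Big).$$
At both extremes we obtain sharp constants. If $d>4m\log m$, then $C=\log N$ exactly. If $d$ is fixed, then $C=\log m+(2d-1)\log k+O_d(1)$, which can be far below the logarithm of the number of answers that actually occur. Our upper bounds on $C$ therefore cannot come from counting answers. The main tool is a new entropy inequality for hyperplane arrangements in a convex body. We also show that, with full rankings in high dimension, ZO-RankSGD falls short of capacity by a factor $\Omega(\log m)$ for every choice of step sizes.

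## 1 Introduction

When a person evaluates the objective, the scarce resource is the number of times that person is consulted. Tang, Rybin and Chang (2024) modeled one consultation as an $(m,k)$-ranking oracle and proposed the algorithm ZO-RankSGD for it. They examined the roles of $m$ and $k$ through the variance of its gradient estimator. Such an analysis describes what the oracle is worth to one algorithm. Here we determine what it is worth to the best algorithm, measured in correct digits of the minimizer per query.

**Problem formulation.** Let $d\ge1$, $m\ge2$ and $1\le k\le m$. We minimize $f:\mathbb R^d\to\mathbb R$ using only the following oracle.

**Definition 1** ($(m,k)$-ranking oracle; Tang et al., 2024). On input $x_1,\dots,x_m$, the oracle returns the indices of the $k$ smallest values $f(x_i)$, in increasing order of value. Ties are broken arbitrarily.

**Assumption 1.** The function $f$ is twice continuously differentiable, and $\alpha I\preceq\nabla^2f\preceq LI$ for some $\alpha>0$ and $L\le\kappa\alpha$. The algorithm knows $\kappa\ge1$. The minimizer is denoted $x^*$.

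An algorithm may be randomized. It makes one query per round and reports a point $\hat x_T$ after $T$ rounds.

**Definition 2** (Capacity). An algorithm has *exponent* $c$ if, for every $f$ satisfying Assumption 1,
$$\limsup_{T\to\infty}\|\hat x_T-x^*\|^{1/T}\le e^{-c/d}\quad\text{almost surely.}$$
The capacity $C=C(d,m,k)$ is the supremum of the exponents of all algorithms.

We will see that $C$ does not depend on $\kappa$.

### 1.1 Related works

**Limits of rank-based optimization.** The branching argument of Teytaud and Gelly (2006) gives $C\le\log N$. The closest work to ours is Fournier and Teytaud (2011), who refine this count using VC-dimension and sign patterns. For the function $\|x-z\|^2$ they bound the exponent by $O(d\log m)$, and they reach exponent $\Omega(d)$ with $m=2d$. These counting bounds have order $\min\{k,d\}\log m$, which can be too large by a factor of order $d$. For example, when $k=d$ and $m=d^d$, they give $d^2\log d$ and the capacity has order $d\log d$.

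**Algorithms with multiway feedback.** The progress-rate theory of evolution strategies predicts a speed-up of order $k\log(m/k)$ in high dimension (Beyer, 2001). For winner feedback, $k=1$, Saha et al. (2024) obtain a speed-up logarithmic in $m$ and show that this dependence is optimal. Ye (2025) gives explicit linear rates for a rank-based method. Pan et al. (2026) show, under a condition on curvature, that one full ranking of $\widetilde O(d+\sqrt{d/\varepsilon})$ points determines a gradient direction to within $\varepsilon$. Their inverse-square precision is the same effect as the case $k=m$ of our Theorem 3. To our knowledge, matching bounds for general $(d,m,k)$ were not known, and neither was the exact value in Theorem 2.

**Contributions in this work.**

1. **The capacity for all parameters.** We determine $C$ up to universal constant factors (Theorem 1).
2. **Sharp results in high and low dimension.** The branching bound is exact once $d>4m\log m$ (Theorem 2). In fixed dimension, the oracle is worth a question with $\Theta_d(mk^{2d-1})$ equally likely answers (Theorem 3).
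3. **An entropy inequality for half-spaces.** For a uniform point in a convex body, the joint entropy of any family of half-space indicators is at most logarithmic in the sum of their entropies (Lemma 1).

**Notations.** Logarithms are natural. We write $H$ for Shannon entropy, $h$ for binary entropy, $\mathbb B$ for the unit ball, and $|\cdot|$ for cardinality or volume of the appropriate dimension. Constants in $\asymp$, $\gtrsim$ and $O(\cdot)$ are universal unless a subscript indicates otherwise.

**Paper organization.** Section 2 bounds the information in one answer. Section 3 constructs matching algorithms and states the main theorems. Section 4 concludes, and the appendix contains the proofs.

## 2 Measuring the information in a ranking

We first study a simpler problem, the ranking version of localization from paired comparisons (Massimino and Davenport, 2021).

**Definition 3** (Location game). A target $z$ is uniform on $\mathbb B$. In each round, a strategy submits $m$ distinct points to the oracle of $f(x)=\|x-z\|^2$. A number $c>0$ is *attainable* if, as $\varepsilon\to0$, there are deterministic strategies with $(1+o(1))(d/c)\log(1/\varepsilon)$ rounds that find $z$ to within $\varepsilon$ with probability $1-o(1)$. Let $C_0$ be the supremum of the attainable numbers.

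Ranking the values $\|x_i-z\|^2$ amounts to ranking the affine functions $\|x_i\|^2-2\langle x_i,z\rangle$. Hence ties have probability zero, and given any history, $z$ is uniform on a convex body.

### 2.1 An entropy inequality for half-spaces

**Lemma 1.** Let $X$ be uniform on a convex body $K\subset\mathbb R^d$. Let $S_1,\dots,S_n$ indicate whether $X$ lies in each of $n$ half-spaces, where the empty set and the whole space are allowed. Then
$$\sum_{j=1}^nH\big(S_j\mid (S_i)_{i\ne j}\big)\le 2d,\tag{1}$$
$$H(S_1,\dots,S_n)\le 3d\log\Big(1+\frac1d\sum_{j=1}^nH(S_j)\Big).\tag{2}$$

**Discussion on Lemma 1.** Inequality (2) has the form of the usual bound on the logarithm of the number of cells, with $n$ replaced by $\sum_jH(S_j)$. It fails for general distributions: take $n$ equally likely points on a circle, each cut off by its own half-plane. The left side of (1) is the erasure entropy of Verdú and Weissman (2008). The inequality is an entropy analogue of the density bound for one-inclusion graphs (Haussler, Littlestone and Warmuth, 1994). Related information gains are studied by Haussler, Kearns and Schapire (1994).

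### 2.2 From half-spaces to rankings

To apply Lemma 1 to a ranking, we take the winner of a random subsample as a pivot, in the manner of Clarkson and Shor (1989). Conditioning on the pivot preserves convexity, and only about $k$ candidates beat it.

**Lemma 2.** Let $X$ be uniform on a convex body in $\mathbb R^d$, and let $a_1,\dots,a_m$ be distinct affine functions. Let $\Pi$ be the ordered list of indices of the $k$ smallest values $a_i(X)$. Then
$$H(\Pi)\le 2+\log\frac mk+\min\{k,2d\}\log(ek)+3ed\log\Big(1+\frac kd\log\frac{em}k\Big),\tag{3}$$
$$H(\Pi)\le\log m+(2d-1)\log k+O(d^2\log 2d).\tag{4}$$

These estimates give lower bounds on the number of rounds at every accuracy.

**Lemma 3.** Suppose that the answer to every query has entropy at most $\bar H$ whenever the target is uniform on a convex body. If a $T$-round strategy finds $z$ to within $\varepsilon<1$ with probability at least $1-\delta$, then
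$$T\bar H\ge(1-\delta)\,d\log(1/\varepsilon)-\log2.$$
In particular, $C_0\le\bar H$.

## 3 Optimizing at capacity

### 3.1 Designing informative queries

A *flat query* asks for the ordered list of the $k$ smallest among $m$ distinct affine functions of $z$ whose linear parts lie in a common proper subspace.

**Lemma 4.** Allowing flat queries and randomization does not change $C_0$.

**Lemma 5.** The following bounds hold.

- (a) $C_0\ge\log m$.
- (b) $C_0\ge\frac16\min\{k,d\}\log k$.
- (c) $C_0\gtrsim d\log\big(1+\frac kd\log\frac{em}k\big)$.
- (d) $C_0\ge\log m+(2d-1)\log k-O(d^2\log2d)$.
- (e) $C_0\ge\log N$ if $d>4m\log m$.

Part (b) sorts many coordinates against one shared set of thresholds. Part (c) averages the best Gaussian directions, as evolution strategies do. Part (d) combines a coarse grid with a fine one.

Part (e) ranks the barycentric coordinates of a simplex. This splits it into $N$ simplices of equal volume, a geometric form of Rényi's (1953) representation of order statistics. The difficulty is that repeated subdivision produces thin simplices (see Diaconis and Miclo, 2011), so the diameter lags behind the volume. We use the spare dimensions to keep working on the longest directions.

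### 3.2 From location to optimization

Near $x^*$, the objective is approximately a squared distance in the metric of
$$M=\nabla^2f(x^*)/\partial_{11}f(x^*).$$
This matrix can be learned from comparisons; see Wang et al. (2026) for a quantitative method. We need only a consistent estimate, which the appendix provides.

One round compares two points $x$ and $y$, by submitting $x$ and $m-1$ copies of $y$. Say that $x$ *passes at scale $s$* if it wins its comparison with each of the $2d$ points $x\pm se_i$.

**Algorithm 1.** The input is a strategy $\mathcal S$ for the location game with accuracy $\varepsilon$, where $\theta:=3\kappa^3\sqrt d\,\varepsilon<1$.

1. Starting from $s=1$, double $s$ until $0$ passes at scale $s$. Set $\bar x_1=0$ and $r_1=\kappa\sqrt d\,s/2$.
2. For epochs $j=1,2,\dots$, reporting $\bar x_j$ throughout the epoch:
   - If $j$ is a power of two, compute a new estimate $M_j$ of $M$. Otherwise set $M_j=M_{j-1}$.
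   - Draw $u$ uniformly from $\frac12\mathbb B$. Run $\mathcal S$, passing its query points through the map $\Phi(y)=\bar x_j+2\sqrt\kappa\,r_jM_j^{-1/2}(y-u)$. Let $x$ be the image of its output.
   - Set $r_{j+1}=\theta r_j$. If $x$ passes at scale $5\kappa^2\varepsilon r_j$, set $\bar x_{j+1}=x$. Otherwise find $\bar x_{j+1}$ within $r_{j+1}$ of $x^*$ by grid search.

**Lemma 6.** Every exponent below $C_0$ is achieved by Algorithm 1 with a suitable $\mathcal S$. Moreover, $C=C_0$ for every $\kappa\ge1$.

### 3.3 The capacity theorems

**Theorem 1.** For all $d\ge1$, $m\ge2$ and $1\le k\le m$,
$$C\asymp\log m+\min\{k,d\}\log k+d\log\Big(1+\frac kd\log\frac{em}k\Big).$$

**Theorem 2.** If $d>4m\log m$, then $C=\log\dfrac{m!}{(m-k)!}$.

**Theorem 3.** For all $d$, $m$ and $k$ as above,
$$C=\log m+(2d-1)\log k+O(d^2\log2d).$$

**Effect of $m$ and $k$ in high dimension.** As long as $k\log(em/k)\le d$, a constant fraction of $\log N$ is usable. Under the condition of Theorem 2, all of it is. For instance, the optimal contraction factor for the $(5,5)$-oracle is exactly $120^{-1/d}$ for every $d\ge33$.

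For full rankings, the dimension threshold is optimal up to a factor $O(\log m)$. Indeed, if $d<m-1$, the distances to $m$ points realize fewer than $m!$ orders (Good and Tideman, 1977). Lemma 3 then gives $C<\log m!$.

**Effect of $m$ and $k$ in low dimension.** By Theorem 3, the optimal contraction factor is $\Theta_d(m^{-1/d}k^{-2+1/d})$. Multiplying $k$ by a large factor $t$ is thus worth as much as multiplying $m$ by $t^{2d-1}$. Counting answers does not detect this. When $d\ge2k$, the vertices of a cyclic polytope inscribed in a sphere produce all $N$ answers, yet $C/\log N\to1/k$ as $m\to\infty$.

**How far is ZO-RankSGD from capacity?** Each of its updates lies in the span of the current perturbations. The classical hit-and-run argument (Jägersküpper, 2007) limits every such method.

**Proposition 1.** Let $d\ge2m+4$. Suppose that in each iteration, $x_t-x_{t-1}$ lies in the span of $m$ fresh standard Gaussian vectors. Then the iterates have exponent at most $m$, whatever the weights, step sizes or line search.

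For $k=m$ and $d>4m\log m$, the capacity is $\log m!\sim m\log m$, so the loss is a factor $\Omega(\log m)$.

## 4 Conclusion

We have determined the optimal linear convergence rate for every $(m,k)$-ranking oracle up to constants in the exponent, and exactly in high dimension. The lower bounds on the number of rounds hold at every accuracy. The matching algorithms are asymptotic: they require exact answers, and their start-up cost can be exponential in $d$. Reaching capacity with a practical method, and finding the capacity of a noisy judge, remain open.

## References

- H.-G. Beyer. *The Theory of Evolution Strategies.* Springer, 2001.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- P. Diaconis and L. Miclo. On barycentric subdivision. *Combin. Probab. Comput.* 20, 2011.
- H. Fournier and O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica* 59, 2011.
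- I. J. Good and T. N. Tideman. Stirling numbers and a geometric structure from voting theory. *J. Combin. Theory A* 23, 1977.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
- D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115, 1994.
- J. Jägersküpper. Lower bounds for hit-and-run direct search. *SAGA*, 2007.
- A. Massimino and M. Davenport. As you like it: localization via paired comparisons. *JMLR* 22, 2021.
- Z. Pan, Y. Xia and C. S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055, 2026.
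- A. Rényi. On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4, 1953.
- A. Saha, V. Feldman, T. Koren and Y. Mansour. Faster convergence with multiway preferences. *AISTATS*, 2024. arXiv:2312.11788.
- Z. Tang, D. Rybin and T.-H. Chang. Zeroth-order optimization meets human feedback: provable learning via ranking oracles. *ICLR*, 2024. arXiv:2303.03751.
- O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. *PPSN IX*, 2006.
- S. Verdú and T. Weissman. The information lost in erasures. *IEEE Trans. Inform. Theory* 54, 2008.
- H. Wang, C. Zhang, X. Tao, Y. Zhang and T. Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.
- H. Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv:2512.16200, 2025.

## Appendix

### A Two standard tools

**Grünbaum's inequality** (1960). A half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

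**Gordon's inequality** (1985). Let $\mathcal V\subset\mathbb R^n$ be a finite set of vectors of norm $\sigma$. Put $\phi(y)=\max_{v\in\mathcal V}\langle v,y\rangle$ and $\omega=\mathbb E\phi(g)$, where $g$ is standard Gaussian. For a standard Gaussian $n\times r$ matrix $G$,
$$\omega-\sigma\sqrt r\le\mathbb E\min_{\|u\|=1}\phi(Gu)\le\mathbb E\max_{\|u\|=1}\phi(Gu)\le\omega+\sigma\sqrt r.$$

### B Proofs for Section 2

**Proof of Lemma 1.**

*Step 1: one cut.* Suppose a hyperplane cuts a convex body $Q$ into parts $Q_+$ and $Q_-$, with $p=|Q_+|/|Q|\in(0,1)$. Let $F$ be the section, and let $\rho_\pm$ be the distances from the centroids of $Q_\pm$ to the hyperplane. We claim that
$$|Q|\,h(p)\le2|F|(\rho_++\rho_-).\tag{5}$$

Let $Z$ be the signed distance from a uniform point of $Q$ to the hyperplane. Its density at $0$ is $g=|F|/|Q|$. By the Brunn–Minkowski inequality, $t\mapsto\log\mathbb P(Z>t)$ is concave. Its tangent at $0$ gives $\mathbb P(Z>-t)\le pe^{gt/p}$. With $t_0=(p/g)\log(1/p)$, it follows that
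$$(1-p)\rho_-=\int_0^\infty\mathbb P(Z\le-t)\,dt\ge\int_0^{t_0}(1-pe^{gt/p})\,dt=\frac pg\Big(\log\frac1p-(1-p)\Big).$$
Since $1-p\le\frac{1+p}2\log\frac1p$, we get $2g\rho_-\ge p\log\frac1p$. Symmetrically, $2g\rho_+\ge(1-p)\log\frac1{1-p}$. Adding the two proves (5).

*Step 2: proof of (1).* The $j$th term of (1) equals $\sum_Q|Q|\,h(p_Q)/|K|$. Here $Q$ ranges over those cells, cut out of $K$ by the other hyperplanes, whose interior meets the $j$th hyperplane. Both parts $Q_\pm$ are cells of the full arrangement, and the section is their common facet.

Apply (5), sum over $j$, and group the terms by the cell $P$ of the full arrangement. Writing $b_P$ for its centroid, we bound the left side of (1) by
$$\frac2{|K|}\sum_P\ \sum_{F}|F|\operatorname{dist}(b_P,\operatorname{aff}F),$$
where $F$ ranges over distinct facets of $P$. Each inner term is $d$ times the volume of the pyramid with base $F$ and apex $b_P$. These pyramids lie in $P$ and have disjoint interiors. The inner sum is therefore at most $d|P|$, which proves (1).

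*Step 3: proof of (2).* Let $R$ contain each index independently with probability $t$. Let $\psi(t)$ be the average over $R$ of the entropy of $S_R=(S_j)_{j\in R}$. Differentiating this polynomial and applying (1) to each subfamily gives
$$t\psi'(t)=\mathbb E_R\sum_{j\in R}H(S_j\mid S_{R\setminus\{j\}})\le2d.$$
Put $a=\frac1d\sum_jH(S_j)$. Subadditivity gives $\psi(t)\le tad$, and hence
$$\psi(1)\le tad+2d\log(1/t).$$
Take $t=1/(1+a)$ and use $a/(1+a)\le\log(1+a)$. ∎

**Proof of Lemma 2.**

*Step 1: a random pivot.* Independently of $X$, let $R$ contain each index independently with probability $1/(k+1)$. Let $J$ minimize $a_j(X)$ over $R$, and put
$$U=\{j:a_j(X)<a_J(X)\}.$$
If $R$ is empty, let $J$ be a dummy index with $a_J=+\infty$. Then $\mathbb E|U|=\sum_{i=1}^m(k/(k+1))^i\le k$.

Given $(R,J)$, the point $X$ is uniform on a convex body $K'$, and each event $\{j\in U\}$ is a half-space event. Write $p_j=\mathbb P(j\in U\mid R,J)$.

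Let $E$ be the event that $R$ contains none of the top $k$ indices. It is independent of $X$ and has probability $q=(k/(k+1))^k>1/e$. A subscript $E$ will denote conditioning on it. Since $\Pi$ is independent of $R$, and also independent of $E$,
$$H(\Pi)=H(\Pi\mid R)\le\log2+qH_E(\Pi\mid R)+(1-q)H(\Pi).$$
Thus $H(\Pi)\le2+H_E(\Pi\mid R)$.

Now let $W$ be any discrete variable such that $(R,J,W)$ determines a set $\mathcal A\supseteq U$. We bound $H_E(\Pi\mid R)$ by revealing $J$, then $W$, then $\Pi$.

- Given $E$, the mean of $|R|$ is $(m-k)/(k+1)$. Hence $H_E(J\mid R)\le\log(1+\mathbb E_E|R|)\le\log(m/k)$.
- Conditioning reduces entropy on average, so $qH_E(W\mid R,J)\le H(W\mid R,J)$.
- On $E$, the list $\Pi$ is the top-$k$ list of $\mathcal A$. This list has at most $|\mathcal A|^k$ values. It is also determined by the cell of $X$ in an arrangement of at most $\binom{|\mathcal A|}2$ hyperplanes. There are at most $\big(1+\binom{|\mathcal A|}2\big)^d\le|\mathcal A|^{2d}$ such cells.

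Together these give
$$H(\Pi)\le2+\log\frac mk+eH(W\mid R,J)+\min\{k,2d\}\,\mathbb E_E\log|\mathcal A|.\tag{6}$$

*Step 2: proof of (3).* Take $W=\mathcal A=U$. By Jensen's inequality, $\mathbb E_E\log|U|\le\log(ek)$. Concavity of $h$ and the bound $h(t)\le t\log(e/t)$ give
$$\mathbb E\sum_jh(p_j)\le m\,h(\mathbb E|U|/m)\le k\log\frac{em}k.$$
Apply (2) on $K'$ and use Jensen's inequality again:
$$H(U\mid R,J)\le3d\log\Big(1+\frac kd\log\frac{em}k\Big).$$
Substituting into (6) proves (3).

*Step 3: proof of (4).* Let $b$ be the centroid of $K'$. Take $W$ to be the least positive integer such that
$$X\in b+(1-e^{-W})(K'-b).$$
Then $\mathbb P(W>i)\le de^{-i}$, so $\mathbb EW\le3+\log d$. A positive integer variable satisfies $H(W)\le\log(e\,\mathbb EW)$, so also $H(W)\le3+\log d$.

By convexity, the body $X+e^{-W}(K'-b)$ lies in $K'$. Its centroid is $X$. Grünbaum's inequality therefore shows that every $j\in U$ has $p_j\ge e^{-1-dW}$. So we may take $\mathcal A=\{j:p_j\ge e^{-1-dW}\}$.

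We have $|\mathcal A|\le e^{1+dW}\sum_jp_j$ and $\mathbb E\sum_jp_j\le k$. Therefore
$$\mathbb E_E\log|\mathcal A|\le1+ed(3+\log d)+\log(ek).$$
Substituting into (6) proves (4). ∎

**Proof of Lemma 3.** Let $Y$ be the transcript and $I$ the indicator of success. By the chain rule, $H(Y,I)\le T\bar H+\log2$. A transcript $y$ determines the output, so $s_y:=\mathbb P(Y=y,I=1)\le\varepsilon^d$. Consequently
$$H(Y,I)\ge\sum_ys_y\log\frac1{s_y}\ge(1-\delta)\,d\log\frac1\varepsilon.\qquad∎$$

### C Proofs for Section 3

**Proof of Lemma 4.** By averaging, we can fix the random seed without lowering the success probability. The strategy is then a finite decision tree.

Consider a flat query $a_i(z)=\beta_i+\langle w_i,z\rangle$, and let $\nu$ be a unit vector orthogonal to every $w_i$. For large $\Lambda$, submit the points
$$y_i=-\frac{w_i}2+\sqrt{\Lambda^2+\beta_i-\|w_i\|^2/4}\ \nu.$$
Uniformly over $z\in\mathbb B$,
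$$\|y_i-z\|^2=a_i(z)+\|\Lambda\nu-z\|^2+O(1/\Lambda),$$
with a constant depending on the query. The middle term is the same for all $i$. The tree has finitely many queries, and ties have probability zero. So the simulated transcript equals the original one with probability tending to $1$ as $\Lambda\to\infty$. ∎

**Proof of Lemma 5.** In (a)–(d) we maintain a region containing $z$. If every $n$ rounds replace it by a copy that is smaller by a factor $\rho$, then $C_0\ge(d/n)\log\rho$. For $d=1$, parts (b) and (c) follow from (a), so in those parts we assume $d\ge2$.

**(a)** Maintain a box. Divide its $j$th side into $m$ equal intervals with midpoints $t_i$, and query the points $t_ie_j$. The winner identifies the interval containing $z_j$. Thus $d$ rounds shrink the box by a factor $m$.

**(b)** We may assume $k\ge2$. Put
$$s=\min\{\lfloor k/2\rfloor,d-1\}\ge\tfrac13\min\{k,d\},\qquad q=k-s+1\ge\sqrt k.$$
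Choose $s$ coordinates of the box and rescale each to $[0,1]$. Make a flat query consisting of these $s$ functions, the constants $1/q,\dots,(q-1)/q$, and $m-k$ distinct constants greater than $1$.

The answer sorts the first $k$ functions, so it shortens each chosen side by a factor $q$. Cycling through the coordinates, $d$ rounds shrink the box by a factor $q^s$.

**(c)** We may assume $k\le m/2$. Otherwise, use only the first $\lfloor m/2\rfloor$ entries of each answer, which reduces $k\log(em/k)$ by at most a factor $3$. Put $\lambda=(k/d)\log(em/k)$.

Split the coordinates into two nonempty blocks and maintain a ball in each. Consider one block, of dimension $p\le d-1$. Normalize it so that its part $w$ of the target satisfies $\|w\|\le1$, and put $u=(w,1)\in\mathbb R^{p+1}$.

View $y\in\mathbb R^{nm}$ as $n$ groups of $m$ entries. Let $\phi(y)$ be the average of the $nk$ numbers obtained by taking the $k$ largest entries in each group. Then $\phi(y)=\max_{v\in\mathcal V}\langle v,y\rangle$, where each $v$ has $k$ entries equal to $1/(nk)$ in every group and is zero elsewhere. These vectors have norm $\sigma=(nk)^{-1/2}$.

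The sum of the $k$ largest entries of a group is at least the sum of the maxima of $k$ disjoint subsets of size $\lfloor m/k\rfloor\ge2$. The standard estimate for a Gaussian maximum thus gives $\omega\gtrsim\sqrt{\log(em/k)}$.

Let $G$ be a standard Gaussian $nm\times(p+1)$ matrix. Let $\phi_+$ and $\phi_-$ be the maximum and minimum of $\phi(G\,\cdot)$ on the unit sphere, and put $\eta=2\sigma\sqrt d/\omega$. Gordon's inequality yields
$$\mathbb E(\phi_+-\phi_-)\le\eta\omega\le\eta\,\mathbb E\phi_+.$$
Almost surely, $G$ has distinct rows and $\phi_+>0$. We can therefore fix such a matrix and scale it so that $\phi_+=1$ and $\phi_-\ge1-\eta$.

Use $n$ flat queries to rank the groups of $-Gu$. The answers reveal a vector $v\in\mathcal V$ with $\langle v,Gu\rangle=\phi(Gu)$. Then $\hat u=G^\top v$ satisfies $\|\hat u\|\le1$ and $\langle\hat u,u/\|u\|\rangle\ge1-\eta$. Hence
$$\big\|\hat u-u/\|u\|\big\|\le\sqrt{2\eta}.$$

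Write $u/\|u\|=(tw,t)$, where $t\ge1/\sqrt2$. Suppose another point $w'$ of the unit ball gives the same answers. Then $(t'w',t')$ is within $2\sqrt{2\eta}$ of $(tw,t)$. The identity $t(w-w')=(tw-t'w')+(t'-t)w'$ gives
$$\|w-w'\|\le4\sqrt{2\eta}\le\Big(\frac{K_0}{n\lambda}\Big)^{1/4}$$
for a universal constant $K_0\ge1$. Treating both blocks takes $2n$ rounds, so
$$C_0\ge\frac d{8n}\log\frac{n\lambda}{K_0}.$$
Take $n=\lceil2K_0/\lambda\rceil$. If $\lambda\le2K_0$, this gives $C_0\gtrsim d\lambda$. Otherwise $n=1$, and $C_0\gtrsim d\log(1+\lambda)$.

**(d)** Put $D=3d(17\sqrt d)^d$, so that $d\log(2D)=O(d^2\log2d)$. If $k<D$, part (a) suffices. Otherwise put
$$q=\lfloor k/D\rfloor\ge\frac k{2D},\qquad s=\Big\lfloor\Big(\frac m{3dq}\Big)^{1/d}\Big\rfloor\ge\frac12\Big(\frac mk\Big)^{1/d}.$$
Define
$$\mathcal T=\{2a/q:1\le a\le q+1\}\cup\{-2b/q^2:1\le b\le q\}\subset[-2,4],$$
where $a$ and $b$ are integers. This set has at most $3q$ elements. Its midpoints $(aq-b)/q^2$ include $i/q^2$ for every $0\le i\le q^2$.

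Rescale the current cube to $[0,s]^d$. To each unit cube $v+[0,1]^d$ of its integer grid, attach the points $v+te_j$ with $t\in\mathcal T$ and $1\le j\le d$. There are at most $3dqs^d\le m$ points in total. Query them all, padding the query with distant points.

The points attached to the unit cube containing $z$ are within distance $4\sqrt d$ of $z$. Any query point that close to $z$ is attached to a corner $v$ with $\|v-z\|_\infty\le8\sqrt d$. There are at most $(17\sqrt d)^d$ such corners, and hence at most $Dq\le k$ such points.

So the answer lists, in order, every point attached to the unit cube containing $z$. Any target with the same answer lies on the same side of all their bisectors, and therefore in the same grid cell of side $q^{-2}$. One round thus shrinks the cube by a factor $sq^2$, and
$$C_0\ge d\log(sq^2)\ge\log(m/k)+2d\log k-O(d^2\log2d).$$

**(e)** The cases $k=m$ and $k=m-1$ are equivalent, so assume $k\le m-1$. Put $p=m-1<d$.

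*Step 1: subdividing a simplex.* Let $\Delta\subset\mathbb R^p$ have vertices $v_1,\dots,v_m$ and barycentric coordinates $\lambda_1,\dots,\lambda_m$. Query these coordinates. The answer $(i_1,\dots,i_k)$ corresponds to the region
$$\Delta'=\{0\le\lambda_{i_1}\le\dots\le\lambda_{i_k}\le\lambda_i\text{ for all unlisted }i\}.$$
This is a simplex. It keeps the unlisted vertices, and it replaces $v_{i_j}$ by the mean of $\{v_i:i\notin\{i_1,\dots,i_{j-1}\}\}$. Indeed, with $\lambda_{i_0}=0$, the new barycentric coordinates are $(m-j+1)(\lambda_{i_j}-\lambda_{i_{j-1}})$ for $j\le k$, and $\lambda_i-\lambda_{i_k}$ for unlisted $i$. By symmetry, $|\Delta'|=|\Delta|/N$.

Define
$$Q(\Delta)=\min_y\sum_i\|v_i-y\|^2.$$
The minimum is attained at the centroid $\bar v$, and $\operatorname{diam}(\Delta)^2\le2Q(\Delta)$.

For a uniform point of $\Delta$, the answer is uniformly distributed. Each retained vertex then has expected squared distance $Q(\Delta)/m$ from $\bar v$. Each new vertex is the mean of a uniformly random set of $r\ge2$ vertices, so its expected squared distance from $\bar v$ is
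$$\frac{m-r}{r(m-1)}\cdot\frac{Q(\Delta)}m\le\frac{Q(\Delta)}{2m}.$$
Thus $\mathbb EQ(\Delta')\le(1-\frac k{2m})Q(\Delta)$. After $n$ successive subdivisions around a uniform point of $\Delta_0$,
$$|\Delta_n|=N^{-n}|\Delta_0|,\qquad\mathbb E\operatorname{diam}(\Delta_n)^2\le2e^{-kn/(2m)}Q(\Delta_0).\tag{7}$$

*Step 2: shrinking $p$ sides of a box.* Since $\log N\le k\log m$ and $d>4m\log m$, we can fix $\gamma_0$ with
$$\frac{\log N}d<\gamma_0<\frac k{4m}.$$
Put $\gamma=\gamma_0n$, and fix a simplex $\Delta_0\supset[-2,2]^p$.

Suppose that $p$ normalized coordinates $w$ of the target lie in $[-1,1]^p$. Draw $u$ uniformly from $[-1,1]^p$ and perform $n$ subdivisions around $w+u$. These are flat queries. For every fixed $w$, the density of $w+u$ is at most $O_m(1)$ times the uniform density on $\Delta_0$.

Map a regular simplex affinely onto $\Delta_n-u$. The image of its circumscribed ball is an ellipsoid containing $w$, which we write as a translate of $A\mathbb B$. The volume of this ellipsoid is a fixed multiple of $|\Delta_n|$. Therefore $|\det A|=e^{-V}$ for a deterministic number $V=n\log N+O_m(1)$.

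The ellipsoid also lies in the simplex dilated by a factor $p$ about its centroid, so $\|A\|\le p\operatorname{diam}(\Delta_n)$. By (7) and Markov's inequality,
$$\mathbb P(\|A\|>e^{-\gamma})\le\beta_n:=O_m(1)\,e^{2\gamma_0n-kn/(2m)}\longrightarrow0.$$
Repeat the attempt with fresh $u$ until $\|A\|\le e^{-\gamma}$, and call the whole procedure a *stage*. From now on, take $n$ so large that $\beta_n<1$ and $0<V\le d\gamma$.

Now undo the normalization. If the half-sides were $b_1\ge\dots\ge b_p$, the semi-axes $b_1'\ge\dots\ge b_p'$ of the ellipsoid are the singular values of $\operatorname{diag}(b_i)A$. Consequently
$$\prod_ib_i'=e^{-V}\prod_ib_i,\qquad e^{-V}b_i\le b_i'\le e^{-\gamma}b_i.\tag{8}$$
The upper bound follows from $\|A\|\le e^{-\gamma}$. The lower bound then follows from the product formula. Replace these $p$ axes of the box by the principal axes of the ellipsoid, with half-sides $b_i'$. The result is an orthogonal box that contains $z$.

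*Step 3: keeping the box balanced.* Start with $[-1,1]^d$ and apply each stage to the $p$ longest sides. Let $b_1(t)\ge\dots\ge b_d(t)$ be the half-sides after $t$ stages. By (8), each $b_i(t)$ is nonincreasing in $t$, and their product is $e^{-tV}$. We prove by induction that
$$b_1(t)\le e^{V+\gamma-tV/d}.\tag{9}$$
This holds for $t=0$. For $t\ge1$ there are two cases.

- Suppose $b_p(t-1)\le e^{-\gamma}b_1(t-1)$. After stage $t$, every half-side, processed or not, is at most $e^{-\gamma}b_1(t-1)$. Since $\gamma\ge V/d$, the induction hypothesis gives (9).
- Suppose $b_p(t-1)>e^{-\gamma}b_1(t-1)$. Every half-side processed so far had length at least $b_p(t-1)$ when it was processed. By (8), all current half-sides are at least $e^{-V}b_p(t-1)\ge e^{-V-\gamma}b_1(t)$. Their product is $e^{-tV}$, which gives (9).

Hence $(1+o(1))(d/V)\log(1/\varepsilon)$ stages locate $z$ to within $\varepsilon$. The numbers of attempts are dominated by independent geometric variables of mean $1/(1-\beta_n)$. By the law of large numbers, $(1-\beta_n)V/n$ is attainable. Letting $n\to\infty$ proves (e). ∎

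**Proof of Lemma 6.**

*Step 1: $C\le C_0$.* Run an algorithm of exponent $c$ on $\|x-z\|^2$, breaking ties by index. Repeated query points can be replaced by distant ones, since the original answer can almost surely be reconstructed. For every $c'<c$, we have $\mathbb P(\|\hat x_T-z\|\le e^{-c'T/d})\to1$ when $z$ is uniform on $\mathbb B$. Fixing the seed shows that $c'$ is attainable.

For the reverse inequality, let $c$ be attainable. Run Algorithm 1 with an $n$-round strategy $\mathcal S$ that has accuracy $\varepsilon$ and failure probability at most $\delta>0$.

*Step 2: the test and the grid search.* If $x$ passes at scale $s$, then $f(x\pm se_i)\ge f(x)$, so $|\partial_if(x)|\le Ls/2$ for every $i$. By strong convexity,
$$\|x-x^*\|\le\kappa\sqrt d\,s/2.\tag{10}$$
Conversely, $x$ passes whenever $\|x-x^*\|<s/(2\kappa)$, because then
$$f(x\pm se_i)-f(x)\ge-sL\|x-x^*\|+\alpha s^2/2>0.$$
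In particular, the initialization terminates.

Given a ball of radius $r$ containing $x^*$, the best point of an $r/(2\sqrt\kappa)$-net of that ball lies within $r/2$ of $x^*$. Finding this point takes at most $B=B(d,\kappa)$ comparisons. The grid search in Algorithm 1 repeats this operation $\lceil\log_2(1/\theta)\rceil$ times, starting from the ball of radius $r_j$ around $\bar x_j$. Together with (10), this shows that $\|\bar x_j-x^*\|\le r_j$ always holds.

We now condition on $r_1$. All error terms below tend to zero as $j\to\infty$, uniformly over histories.

*Step 3: estimating $M$.* The eigenvalues of $M$ lie in $[1/\kappa,\kappa]$. Uniformly over bounded $v$, Taylor's theorem gives
$$f(\bar x_j+\sqrt{r_j}\,v)-f(x^*)=\tfrac12\partial_{11}f(x^*)\,r_j\big(v^\top Mv+o(1)\big).$$
Comparing $\bar x_j+\sqrt{r_j}\,v$ with $\bar x_j+\sqrt{r_j}\,se_1$ therefore reveals the sign of $v^\top Mv-s^2$, unless this difference is $o(1)$.

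At epoch $j=2^i$, perform $i+1$ bisection steps on $s\in[0,\sqrt{2\kappa}]$ for each $v=e_a$ and each $v=e_a+e_b$ with $a<b$. Form a symmetric matrix from the estimates by polarization, and clip its eigenvalues to $[1/\kappa,\kappa]$. This defines $M_j$, and $M_j\to M$. The first $J$ epochs spend $o(J)$ rounds on these estimates.

*Step 4: most epochs succeed.* In epoch $j$, put
$$z=\Phi^{-1}(x^*)=u+\frac{M_j^{1/2}(x^*-\bar x_j)}{2\sqrt\kappa\,r_j}.$$
The second term has norm at most $1/2$. Given the past, $z$ thus lies in $\mathbb B$, and its density is at most $2^d$ times the uniform one. For the finitely many query points $y$ of $\mathcal S$,
$$f(\Phi(y))-f(x^*)=2\kappa r_j^2\,\partial_{11}f(x^*)\big(\|y-z\|^2+o(1)\big).$$
The answers therefore agree with those of the location game, except on a set of targets whose measure tends to zero.

For large $j$, it follows that $\mathcal S$ returns a point within $\varepsilon$ of $z$ with conditional probability at least $1-2^{d+1}\delta$. In that event $\|x-x^*\|\le2\kappa\varepsilon r_j$, so $x$ passes at scale $5\kappa^2\varepsilon r_j$.

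*Step 5: counting rounds.* By the strong law for bounded martingale differences, the first $J$ epochs almost surely use at most $(\bar n+o(1))J$ rounds, where
$$\bar n=n+2d+2^{d+1}\delta B\lceil\log_2(1/\theta)\rceil.$$
Algorithm 1 therefore has exponent $d\log(1/\theta)/\bar n$. Let $\varepsilon\to0$, choosing strategies with $\delta\to0$ and $n=(1+o(1))(d/c)\log(1/\varepsilon)$. The exponent then tends to $c$. ∎

**Proofs of Theorems 1–3.** By Lemma 6, $C=C_0$. Theorem 1 follows from Lemma 5(a)–(c) and from Lemma 3 with the bound (3). Theorem 2 follows from Lemma 5(e) and from Lemma 3 with $\bar H=\log N$. Theorem 3 follows from Lemma 5(d) and from Lemma 3 with the bound (4). ∎

**Proof of Proposition 1.** Take $f(x)=\|x-z\|^2$ with $z\ne x_0$. An update cannot change the component of $x_{t-1}-z$ orthogonal to the sampled span. By rotational invariance,
$$\|x_t-z\|^2\ge\zeta_t\|x_{t-1}-z\|^2,$$
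where the $\zeta_t$ are independent $\mathrm{Beta}\big(\frac{d-m}2,\frac m2\big)$ variables. Jensen's inequality and the assumption $d\ge2m+4$ give
$$\mathbb E\log\frac1{\zeta_t}\le\log\mathbb E\frac1{\zeta_t}=\log\frac{d-2}{d-m-2}\le\frac{2m}d.$$
By the strong law, $\liminf_T\|x_T-z\|^{1/T}\ge e^{-m/d}$ almost surely. ∎
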